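# Optimal Momentum Shrinks the Worst-Case Basin of Griffin–Lim Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

At a regular solution of a phase-retrieval problem, the best local rate of accelerated Griffin–Lim (AGLA) is determined by the sine $\sigma$ of the smallest transverse principal angle. We ask how close to the solution the iteration must start in order to realize that rate. For AGLA started from rest, we determine the convergence radius up to constant factors, in the worst case over all measurement matrices and in units of the smallest measured magnitude. The result holds under explicit step-size and damping conditions that cover the standard tunings. The radius has order $\sigma$ for plain Griffin–Lim, order $\sigma^{5/4}$ for optimally tuned fast Griffin–Lim and geometry-optimal AGLA, and order $\sigma^{3/2}$ for a critically damped heavy-ball tuning. No fixed AGLA tuning with an accelerated rate improves on the exponent $5/4$.

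The loss can be avoided by increasing the momentum gradually. A short Nesterov ramp restores a radius of order $\sigma$ and preserves the asymptotic rate. A restarted ramp attains this radius and the accelerated order of convergence without any spectral information. The convergence guarantees apply to every regular instance, including complex STFT instances. The matching counterexamples use five general linear measurements.

## 1 Introduction

The Griffin–Lim algorithm (GLA) recovers phases by projecting alternately onto a linear subspace and a set of prescribed magnitudes (Griffin and Lim, 1984). Its inertial extensions are FGLA (Perraudin et al., 2013) and the three-parameter family AGLA (Nenov et al., 2024). Anonymous (2027) recently solved the local design problem for AGLA. If $\sigma$ is the sine of the smallest transverse principal angle, the geometry-optimal parameters improve the asymptotic factor from $1-\sigma^2$ to $1-\sqrt2\,\sigma+O(\sigma^2)$.

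That analysis holds in an unspecified neighborhood and is not uniform as $\sigma\to0$, where acceleration matters most. Its experiments suggest that the neighborhood deserves attention. Oracle-tuned FGLA succeeded less often than GLA (54.90% against 60.37%), while an adaptive method with nearly the same measured local rate as FGLA succeeded in 73.30% of runs. We therefore ask: *how does the neighborhood of guaranteed convergence depend on the principal angle, and how much of it does acceleration cost?*

The linearization cannot answer this question. Momentum turns moderately conditioned modes into long-lived oscillations. Through the curvature of the magnitude constraint, an oscillation exerts a force of constant sign on the slowest mode, and this force can push the iterate out of the correct well. We show that this effect sets the worst-case radius.

**Contributions.** Under the parameter conditions of Assumption 2.2, we prove matching upper and lower bounds on the worst-case radius, jointly in the angle, the damping and the extrapolation (Theorem 3.1). The constants do not depend on the dimension. The lower bound comes with a nonasymptotic rate. The upper bound is witnessed by an open set of initial points that converge to a different orbit. We deduce that $5/4$ is the best exponent for fixed AGLA parameters with an accelerated rate (Corollary 4.2). Finally, we show that a momentum ramp attains the optimal exponent $1$ while retaining acceleration (Theorem 5.1).

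**Related work.** Local linear convergence of alternating projections under an angle or spectral-gap condition is established by Lewis and Malick (2008) and, for phase retrieval, by Chen et al. (2018). Nenov et al. (2024) prove convergence of AGLA toward critical points in a restricted parameter region, without determining which point is reached. We take the spectral description and the optimal parameters from Anonymous (2027).

For general objectives, local acceleration goes back to Polyak (1964). It has been extended to the Polyak–Łojasiewicz setting by Kassing and Weissmann (2024) and Feng and Yuan (2026). For strongly convex functions with Lipschitz Hessian, Wang et al. (2021) prove heavy-ball acceleration within a radius of order $(\text{condition number})^{-3/2}$, which corresponds to $\sigma^3$ here. The closest result is that of Liu et al. (2026). They show that the heavy-ball attraction radius on that class is proportional to the damping when the curvature bounds are held fixed. They leave open the joint dependence on curvature and damping, as well as a start-up rule with accelerated total cost. We settle the analogous two questions for the nonconvex Griffin–Lim objective.

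Several of our tools are classical. The mean force exerted by a fast oscillation is familiar from constrained mechanics (Rubin and Ungar, 1957). Removing quadratic terms by a change of variables is the normal-form method, as in Shatah (1985). The ramp is the schedule of Nesterov (1983), a version of which Cicognani et al. (2026) apply to Griffin–Lim. Restarting after a fixed decrease of the objective is also standard (Roulet and d'Aspremont, 2020).

## 2 Problem setup and regularity

Let $T:\mathbb C^L\to\mathbb C^M$ be injective. Give $\mathcal U=\operatorname{range}(T)$ the real inner product $\Re\langle\cdot,\cdot\rangle_{\mathbb C}$. An *instance* consists of $T$ and a solution $c^\star\in\mathcal U$, with data $s=|c^\star|$ and orbit $\mathcal O^\star=\{\exp(i\varphi)c^\star:\varphi\in\mathbb R\}$. Products, quotients and moduli of vectors are taken coordinatewise. For $t\in\mathcal U$ put

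$$\rho(t)=|t|-s,\qquad f(t)=\tfrac12\|\rho(t)\|^2,\qquad G(t)=P_{\mathcal U}\big(s\,t/|t|\big).$$

Where no coordinate of $t$ vanishes, $G(t)=t-\nabla f(t)$. The convention at other points will not matter.

After rotating each coordinate we may assume $c^\star=s$. Let $X,Y:\mathcal U\to\mathbb R^M$ take real and imaginary parts, so that $X^*X+Y^*Y=I$. Set

$$\Omega=(X^*X)^{1/2},\qquad \mathcal N=\{h\in\mathcal U:h\perp ic^\star\}.$$

**Assumption 2.1** (Regular solution). We have $s_{\min}:=\min_i s_i>0$, and the smallest eigenvalue $\sigma$ of $\Omega$ on $\mathcal N$ is positive.

The Jacobian of $G$ at $c^\star$ is $Y^*Y=I-\Omega^2$. The eigenvalues of $\Omega$ are the sines of the principal angles between $\mathcal U$ and the tangent space of the magnitude set. The upper edge of the transverse Jacobian spectrum is $\lambda_+=1-\sigma^2$. The lower edge is always $0$, because $c^\star\in\mathcal N$ and $Yc^\star=0$.

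With $u_n=t_n-t_{n-1}$, the AGLA iteration is

$$t_{n+1}=(1-\gamma)(t_n+\beta u_n)+\gamma G(t_n+\alpha u_n).$$

Equivalently,

$$u_{n+1}=b\,u_n-\gamma\nabla f(t_n+\alpha u_n),\qquad b=(1-\gamma)\beta+\gamma\alpha. \tag{2.1}$$

We call $\eta=1-b$ the *damping*. FGLA is the case $\gamma=1$, and GLA has in addition $\alpha=0$. A start *from rest* means $t_0\in\mathcal U$ and $u_0=0$.

**Assumption 2.2** (Admissible parameters). For a fixed $\kappa\in(0,1/2]$, we have $\alpha,\beta\ge0$ and

$$\gamma\ge\kappa,\qquad \kappa\sigma\le\eta\le1,\qquad P_0:=2-\gamma+2(1-\gamma)\beta\ge\kappa\eta .$$

These conditions exclude vanishing steps, damping far below the critical order $\sigma$, and an insufficient stability margin for the mode $c^\star$. They imply $\gamma<2$. Since $P_0=4-2\eta-\gamma(1+2\alpha)$, they also imply $\alpha\le2/\kappa$. Throughout, the positive constants $c,C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$.

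**Definition 2.3** (Guaranteed radius). Let $\mathcal R(\sigma;\alpha,\beta,\gamma)$ be the supremum of all $r$ with the following property. On every regular instance with angle parameter $\sigma$, every start from rest with $\operatorname{dist}(t_0,\mathcal O^\star)\le r\,s_{\min}$ satisfies $\operatorname{dist}(t_n,\mathcal O^\star)\to0$.

## 3 Geometry and damping determine the guaranteed radius

Define the loss factor

$$\Lambda=\max\big\{1,\ \sigma^{1/2}\eta^{-3/4}(\alpha+\eta)^{-1/4}\big\}. \tag{3.1}$$

**Theorem 3.1** (Sharp radius). *Let $0<\sigma\le1/2$. Under Assumption 2.2,*

$$\mathcal R(\sigma;\alpha,\beta,\gamma)\ \asymp\ \frac\sigma\Lambda=\min\big\{\sigma,\ \sigma^{1/2}\eta^{3/4}(\alpha+\eta)^{1/4}\big\}.$$

The two directions follow from the next two statements.

**Theorem 3.2** (Uniform local convergence). *Under Assumptions 2.1 and 2.2, start AGLA from rest. Put $d=\operatorname{dist}(t_0,\mathcal O^\star)$ and*

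$$d_*=\min\big\{\Lambda d,\ d+\|\rho(t_0)\|/\eta\big\}.$$

*If $d_*\le c\,\sigma s_{\min}$, then*

$$\operatorname{dist}(t_n,\mathcal O^\star)\le C\,d_*\,(1-c\sigma^2/\eta)^n\qquad(n\ge0).$$

*The asymptotic root factor is at most that of the linearized iteration modulo phase.*

**Theorem 3.3** (Escape). *Let $0<\sigma\le1/2$ and let Assumption 2.2 hold. There is a regular instance with $L=3$, $M=5$, $s_{\min}=1$ and angle parameter $\sigma$ that has a second solution $c^{\star\star}\notin\mathcal O^\star$ with $\|c^{\star\star}-c^\star\|\le5\sigma$. For a nonempty open set of points within distance $C\sigma/\Lambda$ of $c^\star$, AGLA started from rest converges to the orbit of $c^{\star\star}$.*

**Where the exponent comes from.** The following heuristic guides both proofs. Excite an eigenmode of $\Omega$ with eigenvalue $\omega$ and amplitude $r$. It oscillates for about $1/(\eta+\alpha\omega^2)$ steps. A displacement $z$ of the slowest mode can change $\omega$ by an amount of order $z$, so the oscillation exerts a mean force of order $\omega r^2$ on that mode. The total impulse produces a displacement of order

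$$\frac1\eta\cdot\frac{\omega r^2}{\eta+\alpha\omega^2}.$$

This is largest when $\omega^2\asymp\eta/(\alpha+\eta)$. Another well can lie at a distance of order $\sigma$, and equating the two lengths gives the second term in Theorem 3.1. For optimal FGLA, the most harmful error thus lies at the intermediate angle $\omega\asymp\sqrt\sigma$.

Theorem 3.2 must exclude every worse interaction, in any number of modes. A Hessian perturbation bound certifies transverse convexity only within distance of order $\sigma^2s_{\min}$, which is too small. We instead use a spectrally weighted norm and remove the two largest quadratic terms by a change of variables. The proofs are in Appendices A and B.

## 4 The cost of fixed-parameter acceleration

Since the lower spectral edge is zero, the geometry-optimal design of Anonymous (2027, Theorem 4.1) simplifies. Its root factor $q^\star\in(0,1)$ solves $(1-q^\star)^2=\sigma^2(1+q^\star)$, and its parameters are

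$$\alpha=\frac{q^\star}{3-q^\star},\qquad\beta=0,\qquad\gamma=1+q^\star. \tag{4.1}$$

**Corollary 4.1** (Radius hierarchy). *For $0<\sigma\le1/2$, the guaranteed radii are as follows, up to absolute constants.*

| Method | Parameters | Root factor | $\mathcal R$ |
|---|---|---|---|
| GLA | $\alpha=0,\ \gamma=1$ | $1-\sigma^2$ | $\sigma$ |
| Optimal FGLA | $\alpha=\frac{1-\sigma}{1+\sigma},\ \gamma=1$ | $1-\sigma$ | $\sigma^{5/4}$ |
| Geometry-optimal AGLA | (4.1) | $q^\star$ | $\sigma^{5/4}$ |
| Heavy ball | $\alpha=0,\ \gamma=\frac12,\ \beta=2(1-\sigma/\sqrt2)^2$ | $1-\sigma/\sqrt2$ | $\sigma^{3/2}$ |

*More generally, FGLA with $0\le\alpha\le1-\sigma$ has $\mathcal R\asymp\min\{\sigma,\ \sigma^{1/2}(1-\alpha)^{3/4}\}$.*

All these tunings satisfy Assumption 2.2 with $\kappa=1/2$. For (4.1), this follows from $P_0=1-q^\star$ and $\eta=(1-q^\star)(3+q^\star)/(3-q^\star)$. In the other cases $P_0\ge1$. The last three rows have $\sigma\le\eta\le3\sigma$, and the middle two have $\alpha\asymp1$. Theorem 3.1 then gives the corollary.

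Some acceleration therefore costs only a constant factor in radius. FGLA keeps a radius of order $\sigma$ down to $1-\alpha\asymp\sigma^{2/3}$, where Theorem 3.2 gives the factor $1-c\sigma^{4/3}$. Full acceleration always costs more.

**Corollary 4.2** (The exponent $5/4$ is optimal within AGLA). *Fix $\delta\in(0,1]$ and let $0<\sigma\le\delta/4$. Suppose that $\alpha,\beta\ge0$ and $\gamma>0$ give a linearized root factor of at most $1-\delta\sigma$ for all Jacobian eigenvalues in $[0,\lambda_+]$. Then, with constants depending only on $\delta$,*

$$\mathcal R\asymp\sigma^{5/4}(\alpha+\sigma)^{1/4}\lesssim\sigma^{5/4}.$$

Here Assumption 2.2 is a consequence of the rate; see Appendix B.4. The corollary also separates the two inertial channels of AGLA. Either one can provide an accelerated rate, but the best radius requires the extrapolation $\alpha$ to stay of order one.

## 5 Can the basin be recovered?

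Define the *ramp* started at $t_0$ by $t_{-1}=t_0$ and

$$t_{n+1}=G\Big(t_n+\frac{n-1}{n+2}\,(t_n-t_{n-1})\Big),\qquad n\ge0. \tag{5.1}$$

**Theorem 5.1** (Basin recovery). *Under Assumption 2.1, let $d=\operatorname{dist}(t_0,\mathcal O^\star)$.*

*(a) Let Assumption 2.2 hold. Run the ramp for $\lceil1/\eta\rceil$ steps and then start AGLA from rest. If $d\le c\,\sigma s_{\min}$, then Theorem 3.2 applies to the second stage with $d_*\le6d$. In particular, for $\sigma\le1/2$, the design (4.1) converges with root factor at most $q^\star$ after $O(1/\sigma)$ ramp steps.*

*(b) Run the ramp, and restart it from the current point whenever $\|\rho\|$ has fallen to at most half of its value at the last start. If $d\le\sigma s_{\min}/30000$, then $\operatorname{dist}(t_n,\mathcal O^\star)\to0$ and every run lasts at most $16/\sigma$ steps.*

The method in (b) has no tuning parameter and estimates no eigenvalue. The order of both radii is optimal. By Theorem 3.3, an iteration that leaves exact solutions fixed cannot guarantee a radius larger than $5\sigma$.

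The proof, in Appendix C, rests on an estimate that does not involve the angle. For up to order $s_{\min}/d$ steps, the ramp reduces the residual to $O(d/n)$ while barely increasing the distance. This supplies the small residual that Theorem 3.2 accepts in place of a small distance.

## 6 Discussion and conclusion

The principal angle and the inertial parameters determine the worst-case basin of AGLA as well as its local rate. Applying the optimal momentum from the first step shrinks the guaranteed radius by a factor of order $\sigma^{1/4}$. Reaching the same parameters through a ramp avoids this loss. Two methods with identical asymptotic rates can therefore have guaranteed radii whose ratio is unbounded.

These are worst-case statements for noiseless complex phase retrieval. We have not shown that STFT instances attain the upper bounds, and $s_{\min}$ can be very small for audio. We also do not analyze the Ritz-based online method of Anonymous (2027). Our results give a rigorous mechanism for a separation between robustness and rate, but whether it accounts for the reported success frequencies remains open.

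## A Proof of Uniform Local Convergence

This appendix proves Theorem 3.2. Scaling $s$ and the iterates by a common factor preserves the iteration, so in all appendices we take $s_{\min}=1$. Then $\|hh'/s\|\le\|h\|\|h'\|$ for all vectors $h,h'$.

### A.1 Local expansions

For $e\in\mathcal U$ with $\|e\|\le1/2$, write $x=Xe$ and $y=Ye$. Expanding $(s+e)/|s+e|$ in each coordinate gives

$$\nabla f(c^\star+e)=\Omega^2e+X^*\frac{y^2}{2s}+Y^*\frac{xy}{s}+O(\|e\|^3). \tag{A.1}$$

For complex scalars $t\ne0$ and $h$, we have $0\le|t+h|-|t|-\Re(\bar th)/|t|\le|h|^2/(2|t|)$. Hence, for vectors with $\|t-c^\star\|\le1/2$,

$$\|\rho(t+h)-\rho(t)-\rho'(t)h\|\le\|h\|^2,\qquad\text{and in particular}\qquad\|\rho(c^\star+h)-Xh\|\le\|h\|^2. \tag{A.2}$$

### A.2 A uniform modal energy

For $\omega\in(0,1]$, set $\lambda=1-\omega^2$, $\nu=\max\{\omega,\eta\}$ and

$$\mathsf k=\gamma\omega^2,\qquad\mathsf d=\eta+\alpha\mathsf k,\qquad\mathsf m=1-\mathsf d/2-\mathsf k/4.$$

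On an eigenmode of $\Omega$ with eigenvalue $\omega$, the linearization of (2.1) maps position and velocity $(\tau,u)$ to

$$u'=(1-\mathsf d)u-\mathsf k\tau,\qquad\tau'=\tau+u'. \tag{A.3}$$

With $\xi=\tau-u/2$, define $E_\omega=E^{(1)}+E^{(2)}+E^{(3)}$, where

$$E^{(1)}=\mathsf mu^2+\mathsf k\xi^2,\qquad E^{(2)}=(\mathsf d\xi+\mathsf mu)^2+\mathsf{mk}\xi^2,\qquad E^{(3)}=(\mathsf du+\mathsf k\xi)^2+\mathsf{mk}u^2.$$

**Lemma A.1** (Modal dissipation). *Under Assumption 2.2, $E_\omega(\tau,u)\asymp\nu^2\tau^2+u^2$ and*

$$E_\omega(\tau,u)-E_\omega(\tau',u')\gtrsim(\eta+\alpha\lambda\omega^2)(\omega^2\tau^2+u^2).$$

*Proof.* The coefficients satisfy $\mathsf m\le1$, $\mathsf k\le2$, $\eta\le\mathsf d\lesssim\nu$, and

$$4\mathsf m=P_0+\gamma(1+2\alpha)\lambda\gtrsim\eta+\lambda,\qquad2\mathsf m+\mathsf d=2-\mathsf k/2\ge1.$$

The upper bound on $E_\omega$ is immediate. For the lower bound, note that $\mathsf d^2\xi^2\le2E^{(2)}+2E^{(1)}$ and $\mathsf d^2u^2\le2E^{(3)}+4E^{(1)}$. Thus

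$$E_\omega\gtrsim(\mathsf k+\mathsf d^2)\xi^2+(\mathsf m+\mathsf d^2)u^2\gtrsim\nu^2\tau^2+u^2 .$$

Let $\bar\xi,\bar u$ be the averages of the old and new values, and let $\Delta u=u'-u$. Then (A.3) reads $\xi'-\xi=\bar u$ and $\mathsf m\Delta u=-\mathsf d\bar u-\mathsf k\bar\xi$. It follows that $E^{(1)}$, $E^{(2)}$ and $E^{(3)}$ decrease by exactly

$$2\mathsf d\,\bar u^2,\qquad2\mathsf{dk}\,\bar\xi^2,\qquad2\mathsf{dm}\,(\Delta u)^2, \tag{A.4}$$

respectively. Since $u=\bar u-\Delta u/2$ and $\tau=\bar\xi-\Delta u/4$, the sum is $\gtrsim\mathsf{dm}(\omega^2\tau^2+u^2)$. Finally, $\mathsf{dm}\ge\frac13\min\{\mathsf d,\mathsf m\}\gtrsim\eta+\alpha\lambda\omega^2$. □

### A.3 A weighted norm modulo phase

The iteration commutes with global phase rotations. After each step we rotate $t$ and $u$ together so that $\langle t,c^\star\rangle_{\mathbb C}>0$. The *aligned state* is $Z=(\tau,u)\in\mathcal N\times\mathcal U$, where $\tau=t-c^\star$. It satisfies $\|\tau\|=\operatorname{dist}(t,\mathcal O^\star)$.

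Let $Q$ be the orthogonal projector onto $\mathcal N$, and write $\iota h=(Qh,h)$ and $e=\tau+\alpha u$. The linearized aligned step is

$$\mathbb AZ=(\tau,0)+\iota(bu-\gamma\Omega^2e).$$

In the rest of this appendix, a subscript $j$ denotes a coordinate in an orthonormal eigenbasis of $\Omega$. The phase mode has $\omega_j=0$ and $\tau_j=0$. We denote its velocity by $u_{\rm ph}$ and give it the energy $E_0=u_{\rm ph}^2$. All other modes have $\omega_j\ge\sigma$. With weights $m_j=\min\{\nu_j/\eta,\Lambda\}\ge1$, define

$$\|Z\|_*^2=\sum_j\frac{m_j^2}{\nu_j^2}E_{\omega_j}(\tau_j,u_j)\asymp\sum_jm_j^2\Big(\tau_j^2+\frac{u_j^2}{\nu_j^2}\Big),$$

$$D(Z)=\sum_j\frac{m_j^2}{\nu_j^2}(\eta+\alpha\lambda_j\omega_j^2)(\omega_j^2\tau_j^2+u_j^2).$$

The norm $\|\cdot\|_*$ comes from an inner product and dominates the Euclidean norm up to a constant. Lemma A.1, the inequality $1-b^2\ge\eta$ for the phase mode, and $\sigma\lesssim\eta$ give

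$$\|\mathbb AZ\|_*^2\le\|Z\|_*^2-cD(Z),\qquad\frac{\sigma^2}\eta\|Z\|_*^2\lesssim D(Z)\lesssim\|Z\|_*^2. \tag{A.5}$$

From (3.1), $\Lambda^2\le\max\{1,\sigma/\eta^2\}\lesssim1/\eta$. Also, for $h\in\mathbb R^M$ the coordinates of $X^*h$ have the form $\omega_jh_j$ with $\sum_jh_j^2\le\|h\|^2$. The definitions then give

$$\begin{gathered}\|(h,h')\|_*\lesssim\frac{\|h\|+\|h'\|}\eta,\qquad\|(h,0)\|_*\lesssim\min\Big\{\Lambda\|h\|,\ \|h\|+\frac{\|\Omega h\|}\eta\Big\},\\ \|\iota X^*h\|_*\lesssim\Lambda\|h\|,\qquad D(h,h')\lesssim\frac{\|\Omega h\|^2+\|h'\|^2}\eta.\end{gathered} \tag{A.6}$$

### A.4 Nonlinear contraction

**Proposition A.2** (Contraction in the weighted norm). *Under Assumptions 2.1 and 2.2, if the initial aligned state satisfies $\|Z_0\|_*\le c\sigma$, then the state after $n$ steps satisfies $\|Z_n\|_*\le4(1-c\sigma^2/\eta)^n\|Z_0\|_*$.*

*Proof.* Consider one step $Z\mapsto Z^+$. Write $N=\|Z\|_*=\varepsilon\sigma$ with $\varepsilon$ small, and $D=D(Z)$. A superscript $+$ marks a quantity evaluated at $Z^+$. Vector remainders $O(\cdot)$ are Euclidean.

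*Step 1: quantities controlled by the dissipation.* Let $\Pi$ and $\Pi_1$ be the spectral projectors of $\Omega$ onto $\omega>\Lambda\eta$ and $\omega>\eta$, respectively. Split $e=v+w$ with $v=\Pi e$. Put

$$A_1=\sqrt{\eta D},\qquad A_2=\frac1\Lambda\sqrt{\frac D\eta},\qquad A_3=\frac1\Lambda\sqrt{\frac D{\alpha+\eta}}.$$

On the range of $\Pi$ we have $m_j=\Lambda$ and $\nu_j=\omega_j$. On its complement we have $m_j/\nu_j=1/\eta$. Hence

$$\|Xw\|+|u_{\rm ph}|\lesssim A_1,\qquad\|v\|+\|\Omega^{-1}\Pi u\|\lesssim A_2. \tag{A.7}$$

By (A.5), $N\lesssim A_1/\sigma$. Together with $\sigma\lesssim\eta$ and $\Lambda\eta\lesssim1$, this gives

$$N^2\lesssim\varepsilon A_1,\qquad A_1\lesssim A_2,\qquad NA_2\lesssim\frac D{\Lambda\sigma},\qquad N^3+NA_1+A_1A_2+A_2A_3\lesssim\frac{\eta D}\sigma. \tag{A.8}$$

The bound on $A_2A_3$ is the one that dictates the choice (3.1).

*Step 2: the aligned step.* Before realignment, the new state is $\tilde u=bu-\gamma\nabla f(c^\star+e)$, $\tilde\tau=\tau+\tilde u$. We have $\|c^\star\|\ge1$, and the realignment angle satisfies

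$$|\varphi|\,\|c^\star\|\lesssim|\tilde u_{\rm ph}|\lesssim|u_{\rm ph}|+N^2\lesssim\min\{N,A_1\}.$$

Now $\tau^+=Q(\exp(-i\varphi)\tilde\tau)+(\cos\varphi-1)c^\star$ and $u^+=\exp(-i\varphi)\tilde u$. So $Z^+$ differs from $(Q\tilde\tau,\tilde u)$ by $O(N\min\{N,A_1\})$. By (A.1) and (A.8),

$$Z^+=\mathbb AZ-\gamma\,\iota\Big(X^*\frac{y^2}{2s}+Y^*\frac{xy}s\Big)+O\Big(\frac{\eta D}\sigma\Big),\qquad Z^+=\mathbb AZ+O(N^2). \tag{A.9}$$

The linear step changes $e_j$ by $O(\omega_j|\tau_j|+|u_j|)$. Using $\|Yh\|^2=\sum_j\lambda_jh_j^2$ and $\eta+\alpha\lambda_j\ge\lambda_j(\alpha+\eta)$, we obtain

$$\|e^+\|\lesssim N,\qquad\|w^+-w\|\lesssim A_1,\qquad\|y^+-y\|\lesssim A_1+A_3. \tag{A.10}$$

*Step 3: the corrected state.* Define $\widehat Z=Z+(g,k)$ by

$$\ell=\frac{(Yw)^2}{2s},\qquad g=\Omega^{-2}\Pi_1X^*\ell,\qquad k=Y^*\frac{py}s,\qquad p=-X\Omega^{-2}\Pi(u+k).$$

The last two relations form an affine fixed-point equation for $p$, with Lipschitz constant at most $\|e\|/\eta\lesssim\varepsilon$. It has a unique solution, and

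$$\|p\|\le2\|\Omega^{-1}\Pi u\|\lesssim\min\{N,A_2\}.$$

Therefore $\eta\|g\|+\|\Omega g\|+\|k\|\lesssim\|e\|\,\|Z\|_*\lesssim N^2$. By (A.6) and (A.8),

$$\|\widehat Z-Z\|_*\lesssim\frac{\|e\|}\eta\|Z\|_*,\qquad D(\widehat Z-Z)\lesssim\frac{N^4}\eta\lesssim\varepsilon^2D.$$

For small $\varepsilon$, the norms of $Z$ and $\widehat Z$ thus agree within a factor of $2$, and $D(\widehat Z)\asymp D$. Since $\|e^+\|\lesssim\varepsilon\eta$, the state $\widehat Z^+$ is also well defined, and its norm agrees with that of $Z^+$ within a factor of $2$.

*Step 4: the defect.* Put $W=-\gamma\,\iota(I-\Pi_1)X^*\ell$ and $\mathcal E=\widehat Z^+-\mathbb A\widehat Z-W$. We claim that

$$\|\mathcal E\|_*\lesssim D/\sigma. \tag{A.11}$$

Let $h=y^2/(2s)-\ell$, so that $\|h\|\lesssim NA_2$. We have

$$\mathbb A(g,k)=(g,0)+\iota\big(bk-\gamma\Pi_1X^*\ell-\gamma\alpha\Omega^2k\big).$$

When this and (A.9) are substituted into $\mathcal E$, the terms containing $X^*\ell$ cancel. What remains is

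$$\begin{aligned}\mathcal E={}&(g^+-g,0)+\gamma\,\iota X^*(\alpha Xk-h)-\gamma\,\iota Y^*\frac{y\,Xw}s+O\Big(\frac{\eta D}\sigma\Big)\\&-(Qk^+,0)+\iota Y^*\frac{y\,(p^+-bp-\gamma Xv)+p^+(y^+-y)}s.\end{aligned} \tag{A.12}$$

By (A.10), $\|\ell^+-\ell\|\lesssim NA_1$. By (A.6) and (A.7), the four terms on the first line have $*$-norms $O(NA_1/\eta)$, $O(\Lambda NA_2)$, $O(NA_1/\eta)$ and $O(D/\sigma)$. Each is $O(D/\sigma)$ by (A.8).

For the second line, apply $-X\Omega^{-2}\Pi$ to the velocity component of $\widehat Z^+=\mathbb A\widehat Z+W+\mathcal E$. This operator annihilates the contribution of $W$, so

$$p^+=bp+\gamma X\Pi(e+g+\alpha k)+O(\|\mathcal E\|_*)=bp+\gamma Xv+O(N^2+\|\mathcal E\|_*).$$

In particular, $\|p^+\|\lesssim A_2+\|\mathcal E\|_*$. Using (A.10) and $\|y\|+\|y^+\|\lesssim N$, the second line of (A.12) has $*$-norm at most a constant times

$$\Lambda N\big(A_2+\|\mathcal E\|_*\big)+\frac{N^3+A_2(A_1+A_3)+N\|\mathcal E\|_*}\eta\ \lesssim\ \frac D\sigma+\varepsilon\|\mathcal E\|_*.$$

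Absorbing the last term proves (A.11).

*Step 5: decrease.* The vector $W$ is supported on modes with $0<\omega_j\le\eta$, where $m_j=1$ and $\nu_j=\eta$. Its $j$th component has $*$-norm $O(\omega_j|\ell_j|/\eta)$, with $\sum_j\ell_j^2\le\|\ell\|^2\lesssim N^4$. Thus $\|W\|_*^2\lesssim N^4\lesssim\varepsilon^2D$. Since $\mathbb A$ does not increase the energy of any mode,

$$|\langle\mathbb A\widehat Z,W\rangle_*|\lesssim\frac1\eta\sum_{\omega_j\le\eta}\big(\omega_j|\hat\tau_j|+|\hat u_j|\big)|\ell_j|\lesssim\frac{A_1N^2}\eta\lesssim\varepsilon D.$$

By (A.11) and $D\lesssim N^2$, we also have $N\|\mathcal E\|_*+\|\mathcal E\|_*^2\lesssim\varepsilon D$. Expanding the square and using (A.5),

$$\|\widehat Z^+\|_*^2\le\|\widehat Z\|_*^2-(c-C\varepsilon)D.$$

Hence there is $\varepsilon_0=\varepsilon_0(\kappa)>0$ such that $\|\widehat Z^+\|_*\le(1-c\sigma^2/\eta)\|\widehat Z\|_*$ whenever $\varepsilon\le\varepsilon_0$. If $\|Z_0\|_*\le\varepsilon_0\sigma/4$, the norm comparisons of Step 3 keep $\varepsilon\le\varepsilon_0$ at every step. The proposition follows by induction. □

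*Proof of Theorem 3.2.* At a start from rest, $Z_0=(\tau,0)$ with $\|\tau\|=d\le d_*$. By (A.2), $\|\Omega\tau\|=\|X\tau\|\le\|\rho(t_0)\|+d^2$. Since $d\lesssim\eta$, (A.6) gives $\|Z_0\|_*\lesssim d_*$, and Proposition A.2 gives the stated bound.

The aligned step is smooth near $0$, with derivative $\mathbb A$. For any $q$ above the spectral radius of $\mathbb A$, it is $q$-Lipschitz near $0$ in a suitable norm. This proves the assertion about the root factor. □

## B Proof of Sharpness

This appendix proves Theorem 3.3 and Corollary 4.2.

### B.1 Five measurements

For $\sigma<\omega\le1/\sqrt2$ and $S\ge1$, put $\zeta=-\sigma+i\sqrt{1-\sigma^2}$ and $\chi=-\omega+i\sqrt{1-\omega^2}$. Let $T$ have the columns

$$c^\star=(1,1,1,1,S),\qquad v_1=(\zeta,\zeta,\bar\zeta,\bar\zeta,0),\qquad v_2=(\chi,-\chi,\bar\chi,-\bar\chi,0).$$

Let $v_3$ be the normalization of $c^\star+\sigma v_1$. The vectors $v_1/2$, $v_2/2$, $v_3$ and their multiples by $i$ form a real orthonormal basis of $\mathcal U$. As $S\to\infty$ we have $v_3\to(0,0,0,0,1)$, and the limiting images of this basis under $X$ are mutually orthogonal. The eigenvalues of $\Omega$ therefore tend to

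$$0,\quad\sigma,\quad\omega,\quad\sqrt{1-\omega^2},\quad\sqrt{1-\sigma^2},\quad1, \tag{B.1}$$

locally uniformly in the parameters. By the intermediate value theorem, for large $S$ we can replace $\sigma$ in the construction by some $\sigma_S\to\sigma$ so that the angle parameter is exactly $\sigma$. We do so.

Since $|1+2\sigma_S\zeta|=1$, the point $c^{\star\star}=c^\star+2\sigma_Sv_1$ is another solution. It lies at distance $4\sigma_S\le5\sigma$ from $c^\star$. It is not in $\mathcal O^\star$, because it has the same last coordinate as $c^\star$.

At $c^{\star\star}$, the same computation gives (B.1) with $\omega$ replaced by

$$\omega'=\big|\Re\big(\chi(1+2\sigma\bar\zeta)\big)\big|,\qquad|\omega'-\omega|\le2\sigma .$$

If $0<\omega'<1$, the angle parameter of $c^{\star\star}$ tends to a limit in $(0,\sigma]$. Proposition A.2, with $\kappa/2$ in place of $\kappa$, and (A.6) then show that the orbit of $c^{\star\star}$ attracts a ball of states around $(c^{\star\star},0)$. The radius of this ball can be taken independent of all large $S$.

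The involution $t\mapsto(\bar t_3,\bar t_4,\bar t_1,\bar t_2,\bar t_5)$ preserves $\mathcal U$ and commutes with $G$. Its fixed set in $\mathcal U$ is the real span of $v_1,v_2,v_3$, which is therefore invariant under AGLA. As $S\to\infty$,

$$f(c^\star+zv_1+av_2+hv_3)\to4\Phi(z,a)+\tfrac12h^2,\qquad\Phi(z,a)=\tfrac14\sum_\pm\big(|1+z\zeta\pm a\chi|-1\big)^2,$$

in $C^1$ on $|z|+|a|+|h|\le1/2$. The metric in these coordinates is $4\,dz^2+4\,da^2+dh^2$. So, over any finite number of steps within this region, AGLA started from rest at $h=0$ converges as $S\to\infty$ to the planar iteration (2.1) with $f$ replaced by $\Phi$.

### B.2 Escape in the plane

**Lemma B.1** (Planar escape). *There are $\varepsilon\in(0,1/2]$, $K\ge1$ and $\Lambda_0$, depending only on $\kappa$, with the following property. Let Assumption 2.2 hold with $\Lambda\ge\Lambda_0$, and put*

$$\omega=\varepsilon\sqrt{\eta/(\alpha+\eta)},\qquad r^2=K\sigma\eta^2/\omega=(K/\varepsilon)\,\sigma^2/\Lambda^2.$$

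*For some $a_0\in[0,r]$, the planar iteration started from rest at $(0,a_0)$ converges to $(2\sigma,0)$. All its gradient evaluations lie in the box $|z|<5\sigma$, $|a|<\sigma$.*

*Proof.* Here $o(\cdot)$ refers to $\Lambda\to\infty$ with $\varepsilon$ and $K$ fixed, uniformly over admissible parameters. All other implied constants are independent of $\varepsilon$ and $K$. We take $\Lambda$ as large as needed. Since $\eta\lesssim\Lambda^{-2}$ and $\omega^2\gtrsim\varepsilon^2\eta$,

$$\sigma\lesssim\eta=o(\omega),\qquad r=o(\sigma),\qquad r^2=o(\eta\omega^2). \tag{B.2}$$

*Step 1: the potential.* The function $\Phi$ is analytic near $0$ and even in $a$. Hence

$$\Phi=\Phi_0(z)+\tfrac12\mu(z)a^2+a^4\Psi(z,a),$$

with $\Psi$ and $\nabla\Psi$ uniformly bounded. Writing $\psi(z)=\sqrt{1-2\sigma z+z^2}-1$, differentiation gives

$$\Phi_0=\tfrac12\psi^2,\qquad\mu=\frac{\psi+\varkappa^2}{1+\psi},\qquad\varkappa=\frac{-\omega+z\,\Re(\bar\zeta\chi)}{1+\psi}.$$

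The double well $\Phi_0$ has minima at $0$ and $2\sigma$, a maximum at $\sigma$, and no other critical point. In the box,

$$\Phi_0=\tfrac18z^2(z-2\sigma)^2(1+O(\sigma^2)),\qquad|\Phi_0'|\lesssim\sigma^3,\qquad|\Phi_0''|\lesssim\sigma^2.$$

Also $\mu=\omega^2+O(\omega\sigma)$ and $\mu'=-2\omega\Re(\bar\zeta\chi)+O(\sigma)$, where $\Re(\bar\zeta\chi)\in[3/4,1]$. Therefore

$$\partial_z\Phi=\Phi_0'(z)-F(z,a),\qquad F\asymp\omega a^2,\qquad\partial_a\Phi=\big(\mu(z)+O(a^2)\big)a.$$

Denote the iterates by $(z_n,a_n)$, their velocities by $(\dot z_n,\dot a_n)$, and the evaluation points by $(\tilde z_n,\tilde a_n)=(z_n,a_n)+\alpha(\dot z_n,\dot a_n)$. With $F_n=F(\tilde z_n,\tilde a_n)\ge0$,

$$\dot z_{n+1}=b\dot z_n-\gamma\Phi_0'(\tilde z_n)+\gamma F_n. \tag{B.3}$$

The pair $(a_n,\dot a_n)$ follows (A.3) with a varying parameter $\omega_n^2=\mu(\tilde z_n)+O(\tilde a_n^2)$.

*Step 2: a priori bounds.* Let $a_0\in[0,r]$. We claim that, as long as $|z_j|\le4\sigma$ for all $j<n$,

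$$\omega^2a_n^2+\dot a_n^2\lesssim\omega^2r^2\exp(-c\eta n),\qquad|\dot z_n|\lesssim K\sigma\eta=o(\sigma). \tag{B.4}$$

Suppose these bounds hold before time $n$. The earlier evaluation points then lie in the box. For those points, (B.2) gives $\omega_j=\omega(1+o(1))$ and

$$|\omega_{j+1}^2-\omega_j^2|\lesssim K\omega\sigma\eta+r^2=o(\eta\omega^2).$$

The coefficients of the forms $E^{(i)}$ are Lipschitz in $\omega^2$. Replacing $\omega_j$ by $\omega_{j+1}$ therefore changes each form by $o(\eta)E_{\omega_j}$. Since $\omega_j>\eta$, Lemma A.1 shows that step $j$ multiplies $E_{\omega_j}$ by at most $1-c\eta$. For large $\Lambda$ this proves the first bound at time $n$, with constants determined by Lemma A.1 alone.

It follows that $\sum_{j<n}F_j\lesssim\omega r^2/\eta=K\sigma\eta$. Then (B.3) gives $|\dot z_n|\lesssim\sigma^3/\eta+K\sigma\eta$, which closes the induction.

*Step 3: the start $a_0=r$ leaves $|z|\le4\sigma$.* Suppose it does not, so that (B.4) holds for all $n$. We sum the second identity in (A.4) along the sequence $(a_n,\dot a_n)$.

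Here $\mathsf m\ge1/2$, so initially $E^{(2)}\gtrsim\omega^2r^2$. Moreover, $\mathsf d\lesssim\eta$ because $\alpha\omega^2\le\eta$, and $|\bar\xi_n-\tilde a_n|\lesssim|\dot a_n|+\omega^2|a_n|$. The changes of $\omega_n$ contribute $o(\omega^2r^2)$ in total. With (B.4), we obtain

$$\omega^2r^2\lesssim\eta\omega^2\sum_{n\ge0}\tilde a_n^2+\omega^4r^2+o(\omega^2r^2).$$

Since $\omega\le\varepsilon$, we can fix $\varepsilon$ so small that $\sum_n\tilde a_n^2\gtrsim r^2/\eta$. By (B.4), at least half of this sum comes from $n<n_1:=\lceil C/\eta\rceil$, for a suitable $C\ge1$. Thus $\sum_{n<n_1}F_n\gtrsim K\sigma\eta$. Solving (B.3) gives

$$z_{2n_1}=\gamma\sum_{j<2n_1}\frac{1-b^{2n_1-j}}\eta\big(F_j-\Phi_0'(\tilde z_j)\big)\ge cK\sigma-C\frac{\sigma^3}{\eta^2}\ge(cK-C')\sigma.$$

Fixing $K$ so that $cK-C'>4$ gives a contradiction.

*Step 4: the exit is to the right.* Let $H_n=\frac12\dot z_n^2+\gamma\Phi_0(z_n)$, and let $H^\dagger=\gamma\Phi_0(\sigma)$ be the barrier level. Taylor's formula gives

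$$\Phi_0(z_{n+1})-\Phi_0(z_n)=\Phi_0'(\tilde z_n)\dot z_{n+1}+O(\sigma^2)(\dot z_n^2+\dot z_{n+1}^2).$$

Using (B.3) and $\sigma^2=o(\eta)$, we obtain

$$H_{n+1}\le H_n-\frac\eta4(\dot z_n^2+\dot z_{n+1}^2)+\gamma F_n\dot z_{n+1}. \tag{B.5}$$

Say that $a_0$ *escapes* if $z_n>3\sigma/2$ for some $n$. We claim that $z_n>-\sigma$ at all times before escape.

Otherwise, take the first $n$ with $z_n\le-\sigma$. Choose $j\ge1$ with $\dot z_{j-1}\ge0$ and $\dot z_j,\dots,\dot z_n<0$. By (B.3), $0>\dot z_j\ge-\gamma\Phi_0'(\tilde z_{j-1})$. Since $\tilde z_{j-1}<2\sigma$, this forces $\tilde z_{j-1}\in(0,\sigma)$ and $|\dot z_j|\lesssim\sigma^3$. As $z_j=\tilde z_{j-1}+o(\sigma)$, we get $H_j\le(1+o(1))H^\dagger$. By (B.5), $H_n\le H_j$. This contradicts $\gamma\Phi_0(-\sigma)=(9+o(1))H^\dagger$.

Together with Step 3, this shows that $a_0=r$ escapes.

*Step 5: capture by the second well.* The escaping set is open in $[0,r]$ and does not contain $0$. Its infimum $a^*$ therefore does not escape.

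The trajectory from $a^*$ satisfies (B.4) for all $n$, so $\sum_nF_n<\infty$. By (B.5), $\dot z_n\to0$, and then $\Phi_0'(z_n)\to0$ by (B.3). Hence $z_n$ tends to $0$ or $\sigma$, and $\lim H_n\le H^\dagger$. This trajectory never takes the value $3\sigma/2$. At such a time we would have $\dot z_n\ge0$ and $\Phi_0'(\tilde z_n)<0$, and it would escape at the next step.

Take escaping starts $a^{(l)}\downarrow a^*$, with first escape times $n_l$. By continuity and the last observation, $n_l\to\infty$. By (B.4), the sum of the last terms of (B.5) over $J\le n<n_l$ tends to $0$ as $J\to\infty$, uniformly in $l$. Comparing with the trajectory from $a^*$ at time $J$ gives $\limsup_lH^{(l)}_{n_l}\le H^\dagger$. A subsequence of the states at times $n_l$ therefore converges to a state with

$$a=\dot a=0,\qquad 3\sigma/2\le z<2\sigma,\qquad H\le H^\dagger. \tag{B.6}$$

Follow the iteration from (B.6), where $a$ and $F$ vanish identically. We show by induction that $z_n\in(\sigma,3\sigma)$ and $H_n\le H^\dagger$. If this holds at time $n$, then $|\dot z_n|+|\dot z_{n+1}|\lesssim\sigma^2$, so (B.5) applies and $H_{n+1}\le H_n$. This excludes $z_{n+1}\ge3\sigma$. If $z_{n+1}\le\sigma$, then $|z_{n+1}-\sigma|<|\dot z_{n+1}|$, and so

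$$H_{n+1}\ge H^\dagger+\big(\tfrac12-O(\sigma^2)\big)\dot z_{n+1}^2>H^\dagger,$$

which is also impossible.

By (B.5), this trajectory converges to a critical point of $\Phi_0$. The energy drops strictly at the first step, because (B.6) is not an equilibrium. The limit is therefore $2\sigma$.

The Hessian of $\Phi$ at $(2\sigma,0)$ is $\operatorname{diag}(\sigma^2,\mu(2\sigma))$, so this equilibrium is linearly stable by Lemma A.1. The states that converge to it with all evaluations in the box thus form an open set. This set contains (B.6). It therefore contains the state at time $n_l$ for some $l$, and $a_0=a^{(l)}$ proves the lemma. □

### B.3 Return to phase retrieval

*Proof of Theorem 3.3.* If $\Lambda<\Lambda_0$, choose any $\omega\in(\sigma,1/\sqrt2]$ with $0<\omega'<1$, and take $S$ large. A small ball around $c^{\star\star}$ is the required open set, since $5\sigma\le5\Lambda_0\sigma/\Lambda$.

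If $\Lambda\ge\Lambda_0$, take $\omega$ and $a_0$ from Lemma B.1. By (B.2), we may assume $\Lambda_0$ so large that $\sigma<\omega$ and $0<\omega'<1$. The planar trajectory enters the attracting ball of Section B.1 after finitely many steps. For large $S$, so does the AGLA trajectory from $c^\star+a_0v_2$. By continuity, so do the trajectories from all nearby points of $\mathcal U$. Finally, $\|a_0v_2\|\le2r\lesssim\sigma/\Lambda$. □

**Remark B.2** (Nonuniqueness is not essential). Repeating each row of $T$ preserves the iteration, $\sigma$ and $s_{\min}$, and multiplies distances by $\sqrt2$. A generic complex matrix with $M\ge4L-2$ determines every signal up to phase (Balan et al., 2006). So an arbitrarily small perturbation of the resulting $10\times3$ matrix, with data generated by the same signal, makes $\mathcal O^\star$ the only solution orbit. The second orbit is a nondegenerate, linearly stable minimum modulo phase. It therefore persists as an attracting local minimum, now spurious, and still captures an open set of the same starts. The values of $\sigma$ and $s_{\min}$ change by arbitrarily little.

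### B.4 Accelerated tunings are admissible

*Proof of Corollary 4.2.* The characteristic polynomial of (A.3) is

$$\pi_\omega(z)=z^2-(2-\mathsf d-\mathsf k)z+1-\mathsf d .$$

Put $h=\delta\sigma$. By hypothesis, the roots of $\pi_1$ and $\pi_\sigma$ have modulus at most $1-h$.

First, $P_0=\pi_1(-1)>0$. Hence $\gamma<2$ and $\gamma\alpha<2-\eta$.

Next take $\omega=\sigma$. From $\gamma\sigma^2=\pi_\sigma(1)\ge h^2$ we get $\gamma\ge\delta^2$. From

$$0\le\pi_\sigma(1-h)=h^2-h(\mathsf d+\mathsf k)+\mathsf k$$

we get $\eta\le\mathsf d\le h+\mathsf k/h\le3\sigma/\delta\le1$. The product of the roots is $1-\mathsf d\le1-h$. Therefore $h\le\mathsf d\le\eta(1-\sigma^2)+2\sigma^2$, which gives $\eta\ge h/2$.

If $\gamma\le1$, then $P_0\ge1$. If $\gamma>1$, the roots $z_1,z_2$ of $\pi_1$ have product $(1-\gamma)\beta\le0$. They are then real and one of them is nonnegative, so $P_0=(1+z_1)(1+z_2)\ge h\ge\delta^2\eta/3$.

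Thus Assumption 2.2 holds with $\kappa=\delta^2/3$, and $\eta\asymp\sigma$. Theorem 3.1 and $\alpha\le2/\kappa$ complete the proof. □

## C Proof of Basin Recovery

This appendix proves Theorem 5.1, again with $s_{\min}=1$.

**Lemma C.1** (Angle-free ramp estimate). *Let $d=\operatorname{dist}(t_0,\mathcal O^\star)$, and let $n\ge1$ satisfy $nd\le1/320$. The ramp (5.1) satisfies*

$$\operatorname{dist}(t_n,\mathcal O^\star)\le d\,(1+160nd),\qquad\|\rho(t_n)\|\le\frac{4d}{n+1}.$$

*Proof.* We follow Nesterov's potential argument and bound the errors caused by nonconvexity. Rotate so that $\|t_0-c^\star\|=d$. Put

$$\vartheta_j=\frac2{j+2},\qquad z_j=t_j+\frac{j-1}2(t_j-t_{j-1}),\qquad\tilde t_j=(1-\vartheta_j)t_j+\vartheta_jz_j,\qquad g_j=\tilde t_j-G(\tilde t_j).$$

Then $t_{j+1}=G(\tilde t_j)=(1-\vartheta_j)t_j+\vartheta_jz_{j+1}$ and $z_{j+1}=z_j-g_j/\vartheta_j$. In particular, $t_j$ and $\tilde t_j$ are convex combinations of $z_0,\dots,z_j$.

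Define $V_0=d^2$ and $V_j=\frac12(j+1)^2f(t_j)+\|z_j-c^\star\|^2$ for $j\ge1$. Suppose $V_0,\dots,V_j\le4d^2$, and write $\vartheta=\vartheta_j$. Then $t_j$, $\tilde t_j$ and $z_j$ lie within $2d$ of $c^\star$. Since $\rho$ is $1$-Lipschitz,

$$\|\tilde t_j-t_j\|\le4\vartheta d,\qquad\|\rho(t_j)\|\le4\vartheta d,\qquad\|\rho(\tilde t_j)\|\le8\vartheta d.$$

Pythagoras' theorem gives $f(t_{j+1})\le f(\tilde t_j)-\frac12\|g_j\|^2$. By (A.2), for every $t\in\mathcal U$,

$$f(t)\ge f(\tilde t_j)+\langle g_j,t-\tilde t_j\rangle-\|\rho(\tilde t_j)\|\,\|t-\tilde t_j\|^2.$$

Use this at $t=t_j$ with weight $1-\vartheta$ and at $t=c^\star$ with weight $\vartheta$. The error terms total at most $8\vartheta d\,(16\vartheta^2d^2+4\vartheta d^2)\le160\vartheta^2d^3$. Hence

$$\begin{aligned}f(t_{j+1})&\le(1-\vartheta)f(t_j)+\vartheta\langle g_j,z_j-c^\star\rangle-\tfrac12\|g_j\|^2+160\vartheta^2d^3\\&=(1-\vartheta)f(t_j)+\tfrac{\vartheta^2}2\big(\|z_j-c^\star\|^2-\|z_{j+1}-c^\star\|^2\big)+160\vartheta^2d^3.\end{aligned}$$

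Multiplying by $2/\vartheta^2$ gives $V_{j+1}\le V_j+320d^3$. By induction, $V_j\le d^2(1+320nd)\le2d^2$ for all $j\le n$. Both claims follow. □

*Proof of Theorem 5.1.* (a) For $n=\lceil1/\eta\rceil$ we have $nd\le2d/(\kappa\sigma)\le1/320$ if $c$ is small. By Lemma C.1, the ramp ends at distance at most $2d$, with residual norm at most $4\eta d$. The second stage therefore has $d_*\le6d$, and Theorem 3.2 applies.

(b) Let $d_j$ and $\rho_j$ be the distance and the residual norm at the start of run $j$, and let $n_j$ be the length of that run. We prove by induction that $d_j\le2d$.

Given this bound, (A.2) yields

$$d_j\ge\rho_j\ge\sigma d_j-d_j^2\ge\sigma d_j/2 .$$

If $\rho_j=0$, the iteration has reached $\mathcal O^\star$ and stays there. Otherwise, the integer $n=\lfloor8d_j/\rho_j\rfloor\le16/\sigma$ satisfies $nd_j\le32d/\sigma\le1/320$. By Lemma C.1, the residual has halved by step $n$. Thus

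$$n_j\le\frac{16}\sigma,\qquad n_jd_j\le\frac{8d_j^2}{\rho_j}\le32\min\Big\{\frac{d^2}{\rho_j},\frac{\rho_j}{\sigma^2}\Big\}.$$

The numbers $\rho_i$ decrease at least by a factor of $2$ from one run to the next. Summing separately over $\rho_i\ge\sigma d$ and $\rho_i<\sigma d$ gives $\sum_{i\le j}n_id_i\le128\,d/\sigma$. By Lemma C.1,

$$d_{j+1}\le d\,\exp(160\cdot128\,d/\sigma)\le2d,$$

which closes the induction. Finally, $d_j\le2\rho_j/\sigma\to0$, and every iterate of run $j$ lies within $2d_j$ of $\mathcal O^\star$. □
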